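# What interaction adds to data splitting when identifying individual treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The I³ algorithm of Duan, Wasserman and Ramdas identifies individuals with a treatment effect, under false discovery rate (FDR) control, by letting an analyst unmask treatment assignments one at a time. How much more powerful can this be than splitting the data? We study Bernoulli experiments with $n$ independent subjects, $k$ of them non-null. Suppose some interactive strategy misses on average at most a fraction $\varepsilon$ of the non-nulls, and $k\ge\varepsilon^{-1}\log(n+1)$. We show that a procedure that unmasks only $r$ batches, run at any fixed larger FDR level, then misses a fraction $O(\varepsilon^{\gamma_r})$, where $\gamma_r=(2^r-1)/(2^{r+1}-1)$. A lower bound with binary outcomes shows that this exponent is optimal for every $r$. For ordinary data splitting it equals $1/3$. When $k/\log n\to\infty$, one split at a larger level also preserves power that is bounded away from zero. In contrast, one extra batch can raise the worst-case power from $o(1)$ to $1-o(1)$ if (a) outcomes are masked too, or (b) procedures must be computationally efficient and one-way functions secure against polynomial-size circuits exist.

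## 1 Introduction

Duan, Wasserman and Ramdas [1] showed that individual participants of a randomized experiment can be identified as having a treatment effect, with finite-sample FDR control and without a model for the outcomes. Their I³ algorithm hides the treatment assignments. An analyst discards subjects one by one, sees the assignment of each discarded subject, and may revise her model after every step. The authors contrast this freedom with data splitting, but their power analysis concerns two fixed selection rules in Gaussian models. This leaves open how far a better interactive strategy could improve on a single split.

We answer the question in the worst case over all strategies and populations. The key fact is particular to their setting. An assignment is one bit, only the bits of non-nulls are informative, and reading such a bit forfeits a discovery. An analyst with high power has therefore learned little from unmasking, which allows us to imitate her.

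### 1.1 An illustrative example

This example is informal; Theorem 3 makes it rigorous. A trial has many sites, each with $1/\varepsilon$ subjects. Some sites are rich in responders, some contain them at a low density $\delta$, and most contain none. There are too many empty sites to keep them all as candidates.

A data splitter has two options. She can give up the low-density sites and miss a fraction $\delta$ of the responders. Or she can unmask about $\delta^{-2}$ subjects at every site, which wastes a fraction $\varepsilon/\delta^2$ of the responders at the rich sites. When $\delta=\varepsilon^{1/3}$, both options lose $\varepsilon^{1/3}$.

Now suppose that the list of nonempty sites can be read from a small group of subjects, whose location is learned only after a first look at the data. An interactive analyst then loses a fraction of order $\varepsilon$. We will see that no example has a larger gap, up to constants.

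### 1.2 Problem setup

A *population* consists of fixed covariates $X_i$ and independent pairs of potential outcomes $(Y_i^C,Y_i^T)$, $i\in[n]$, which may be constants. The assignments $A_i$ are independent fair coins, and $Y_i$ is the observed outcome. Subject $i$ is null if $Y_i^T$ and $Y_i^C$ have the same law. Let $\mathcal H_1$ be the set of non-nulls and $k=|\mathcal H_1|\ge1$.

The *power* is the expected fraction of $\mathcal H_1$ that is identified. This agrees with the definition in [1] when all non-null effects are positive, as in the power analysis there.

Directions $d_i\in\{\pm1\}$ are computed from $(X,Y)$. In [1] they are the signs of the residuals $Y_i-\widehat m(X_i)$; we break ties arbitrarily. The *sign* of subject $i$ is $S_i=d_i(2A_i-1)$. For a vector $v$, write $v(C)=\sum_{i\in C}v_i$. Let $C^+$ and $C^-$ be the members of $C$ with positive and negative sign. We say that $C$ *passes* at level $\alpha$ if $1+|C^-|\le\alpha|C^+|$, or equivalently
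$$
S(C)\ \ge\ \kappa|C|+\frac{2}{1+\alpha},\qquad \kappa=\frac{1-\alpha}{1+\alpha}.\tag{1}
$$
Define $\kappa'$ in the same way from a second level $\alpha'$. We compare two kinds of procedures, both possibly randomized.

- An **analyst** is any strategy for I³. She knows $(X,Y)$ and the total number of positive signs. She unmasks signs one at a time until the masked set $\mathcal C$ passes or is empty, and reports $\mathcal C^+$.
- An **$r$-stage procedure** knows $(X,Y)$ but not the total. It unmasks batches $B_1,\dots,B_r$, which may overlap, each chosen after the earlier ones are seen. It then orders the masked subjects and reports the positive signs in the longest passing prefix. Data splitting is the case $r=1$.

The last step is Selective SeqStep+ [2]. It controls FDR at its nominal level because the masked null signs are independent fair coins, given everything seen and the non-null signs. An analyst can follow any $r$-stage procedure and obtain at least its power.

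### 1.3 Related work

Interactive masking goes back to Lei and Fithian [3], and Ren and Candès [4] adapted it to knockoffs. Goeman and Solari [5] show that data splitting is inadmissible for familywise error control. Cheng, Spector and Janson [6] and Zhang and Gao [7] report empirical gains over splitting in subgroup analysis.

The closest power comparisons rely on a model. Spector and Fithian [8] find asymptotically optimal knockoff statistics under a prior and a local dependence condition. Chakraborty, Lee and Katsevich [9] compare splitting with null augmentation for normal means. We know of no earlier bound on the gain from interaction that holds for all strategies without an outcome model.

#### 1.3.1 Related work in learning and complexity

Our exponents are those of batched bandits [10, 11], and the argument about sites in our lower bound follows those papers. Paying only for queries with one kind of answer appears in auditing [12]. Our algorithm combines PAC-Bayes bounds [13] with the variance control of Agarwal et al. [14]. The entropy identity in Appendix C is a form of the area theorem [15], used as in pinning arguments [16]. Our examples use wiretap codes [17] and pointer chasing [18]; Canonne and Gur [19] prove a round hierarchy for property testing. Our contribution is the reduction from an arbitrary analyst to these tools, and the resulting upper and lower bounds on power.

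### 1.4 Paper outline

Section 2 shows how to imitate any analyst with $r$ batches. Section 3 gives the matching lower bound. Section 4 presents two settings where imitation is impossible, and Section 5 concludes. Proofs are in the appendices.

## 2 Imitating an analyst with a few batches

### 2.1 The algorithm

Fix $\varepsilon\in(0,1)$ and put
$$
\gamma_r=\frac{2^r-1}{2^{r+1}-1},\qquad x=\varepsilon^{\gamma_r},\qquad \delta_j=(\varepsilon/x)^{1-2^{-j}},\qquad u_j=x/\delta_{j-1}.
$$
With $\theta=\varepsilon^{1/(2^{r+1}-1)}$, we have for $1\le j\le r$
$$
\delta_0=1,\quad \delta_r=x,\quad u_j\delta_j^2=\varepsilon,\quad \varepsilon\le x^2,\quad u_j\le\theta,\quad \delta_j\le\theta\delta_{j-1}.\tag{2}
$$

Run the analyst on the real $(X,Y)$, but with artificial fair signs and an independent total drawn uniformly from $\{0,\dots,n\}$. If the signs she sees contradict the total, let her unmask everyone. Let $Q$ be the law of her final set. It does not involve the real assignments.

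For a law $\rho$ on subsets of $[n]$, let $w(\rho)\in[0,1]^n$ be its vector of inclusion probabilities, and define
$$
\Gamma(\rho)=\|w(\rho)\|_1+\mathrm{KL}(\rho\,\|\,Q)/\varepsilon .
$$

> **Algorithm 1. An $r$-stage imitation of an analyst.**
>
> **Input:** an analyst at level $\alpha$ and her directions; $\varepsilon$; $r$; a level $\alpha'>\alpha$.
>
> 1. Set $w^0=0$ and $\eta=(\kappa-\kappa')/6$.
> 2. For $j=1,\dots,r$:
>    - Put each $i$ in $B_j$ independently with probability $q_{ij}=u_j(1+\delta_{j-1}-w^{j-1}_i)/2$, and unmask $B_j$.
>    - Set $\widehat S^j_i=S_i\mathbf 1\{i\in B_j\}/q_{ij}$ and $F_j(\rho)=-\langle w(\rho),\widehat S^j\rangle+2\cdot4^j\delta_j\Gamma(\rho)$.
>    - If $j<r$, let $\rho_j$ minimize $F_j(\rho)-\delta_j\sum_i\log(1+\delta_j-w_i(\rho))$, and set $w^j=w(\rho_j)$.
> 3. Let $\rho_r$ minimize $F_r$ over laws supported on $\mathcal V=\{C:\widehat S^1(C)\ge(\kappa-3\eta)|C|\}$.
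> 4. Draw $C\sim\rho_r$, order its masked members first, and run Selective SeqStep+ at level $\alpha'$.

Step 3 is well defined because $\emptyset\in\mathcal V$ and $Q(\emptyset)>0$: an analyst who is told that the total is zero unmasks everyone.

**Theorem 1.** *Fix $r\ge1$ and $0<\alpha<\alpha'<1$. There is a constant $\Lambda=\Lambda(r,\alpha,\alpha')$ such that the following holds for every $n$, every $\varepsilon\in(0,1)$ and every analyst at level $\alpha$. Algorithm 1 has FDR at most $\alpha'$ on all populations. On every population with $k\ge\varepsilon^{-1}\log(n+1)$ on which the analyst has power at least $1-\varepsilon$, it has power at least $1-\Lambda\varepsilon^{\gamma_r}$.*

The proof is in Appendix B. Informally, the analyst reads about $\varepsilon k$ informative bits, so her artificial run reproduces a real one with probability about $2^{-\varepsilon k}$. The imitation therefore faces a learning problem of complexity $\varepsilon k$. Batch $j$ reduces its error to $\delta_jk$. Each batch avoids the subjects that already look promising, so it costs only $u_j\delta_{j-1}k=xk$ discoveries.

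### 2.2 Analysts with low power

Theorem 1 is uninformative when the analyst finds only a small fraction of the non-nulls, since she may have read all the others. A different argument, in Appendix C, covers this case.

**Theorem 2.** *Fix $0<\alpha<\alpha'<1$. There is a constant $\Lambda=\Lambda(\alpha,\alpha')$ such that, for every $n$, every $p\in(0,1]$ and every analyst at level $\alpha$, some one-stage procedure at level $\alpha'$ has the following property. Its power is at least $e^{-\Lambda/p}$ on every population with $k\ge e^{\Lambda/p}\log(n+1)$ on which the analyst has power at least $p$.*

**Corollary 1.** *Let $\mathcal P_n$ be families of populations with $\min_{\mathcal P_n}k/\log n\to\infty$. If analysts at level $\alpha$ have worst-case power over $\mathcal P_n$ tending to one, then so do some one-stage procedures at any fixed level $\alpha'>\alpha$. The same holds for worst-case power bounded away from zero.*

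For the first claim, apply Theorem 1 with $\varepsilon$ equal to the larger of the analyst's worst missed fraction and $\log(n+1)/\min k$. The second claim follows from Theorem 2. In particular, consider sparse problems with $k=n^{1-\beta}$ and $\beta<1$, as in [1, Section 4]. There, interaction cannot move a phase boundary of optimal data splitting that does not depend on the FDR level.

**Remark 1.** Both proofs use only that the null signs are independent fair coins, given the non-null signs and the analyst's initial information other than the total. They therefore apply to each fold of Crossfit-I³ [1], conditionally on the split.

## 3 A matching lower bound

**Theorem 3.** *Fix $r\ge1$ and $\alpha,\alpha'\in(0,1)$. There are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and for arbitrarily large $n$, there is a family of populations with binary outcomes, $Y_i^T\ge Y_i^C$ and $k\ge cn$ for which:*

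1. *one $(r+1)$-stage procedure at level $\alpha$ has power at least $1-\varepsilon$ on every member;*
2. *every $r$-stage procedure at level $\alpha'$ has power at most $1-c\varepsilon^{\gamma_r}$ on some member, even if it may revise its directions after the last batch.*

Thus the exponents $1/3,\ 3/7,\ 7/15,\dots$ of Theorem 1 are optimal, and a single additional batch already produces the largest possible gap. Since $\gamma_r<1/2$, no fixed number of batches guarantees a missed fraction of $O(\sqrt\varepsilon)$.

The construction, in Appendix D, uses sites with $r+1$ different densities. Their densities are recorded in the last of a chain of $r+1$ small blocks of subjects, each of which points to the next. An $r$-stage procedure learns the location of the last block one stage too late. It cannot afford to search for that block, because the decoy blocks are full of responders.

## 4 Two settings where imitation is impossible

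To control FDR for nonpositive effects, the MaY-I³ algorithm of [1] masks the outcomes as well. In the corresponding $r$-stage procedures, only the covariates are known initially, and a batch reveals $(Y_i,A_i)$ for its members. The centers $\widehat m(X_i)$, which define the signs, are chosen together with the final order. One subject can now reveal many bits, and the results of Section 2 fail.

A second limitation is computational. Algorithm 1 works with a law on exponentially many sets, and in general no efficient substitute exists under a standard assumption.

**Theorem 4.** *Fix $r\ge1$ and $\alpha,\alpha'\in(0,1)$. In each setting below there are families $\mathcal P_n$ with $k\asymp\sqrt n$ such that some $(r+1)$-stage procedures at level $\alpha$ have worst-case power tending to one, while every sequence of $r$-stage procedures at level $\alpha'$ has worst-case power tending to zero.*

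*(a) Outcomes are masked along with the assignments.*

*(b) Only assignments are masked, all procedures are randomized circuits of polynomial size, and one-way functions secure against such circuits exist.*

The proof is in Appendix E. The populations in (a) have no negative effects, and those in (b) have $o(k)$ of them. In (b), Corollary 1 shows that some inefficient one-stage procedure has power tending to one, so the advantage of interaction there is purely computational.

## 5 Summary

Suppose only assignments are masked, $k\gg\log n$, and a slightly larger FDR level is allowed. Then a missed fraction $\varepsilon$ under full interaction becomes $\Theta(\varepsilon^{\gamma_r})$ in the worst case with $r$ batches, and data splitting attains full or nontrivial power whenever interaction does. With masked outcomes, or with limited computation under a cryptographic assumption, no such comparison holds.

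We do not know whether the bound $e^{-\Lambda/p}$ in Theorem 2 can be made polynomial in $p$, or whether the slack $\alpha'>\alpha$ can be removed. Our examples are worst cases and say little about the gain from interaction in a typical trial.

## Appendix A. Preliminaries

In Appendices A–C we condition on $(X,Y)$, the directions and the non-null signs. Let $\mu_i=S_i$ for $i\in\mathcal H_1$ and $\mu_i=0$ otherwise. Then $S$ has the product law $\mathbb P_\mu$ with mean $\mu$. Let $\mathrm{miss}(C)=|\mathcal H_1\setminus C^+|$, and let $\rho^*$ be the law of the analyst's final set $\mathcal C$ under $\mathbb P_\mu$.

**Lemma 1.** *(a) For every $C$, $\ \rho^*(C)\le(n+1)\,2^{\mathrm{miss}(C)}Q(C)$.*

*(b) If $S$ has any product law with mean $m$, then for all $I\subseteq[n]$ and $\lambda\in\mathbb R$,*
$$
\mathbb E\exp\{\lambda(S-m)(\mathcal C\cap I)-\lambda^2|\mathcal C\cap I|/2\}\le n+1 .
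$$

*Proof.* Fix the analyst's random seed. Let $\mathcal C_\nu$ be her final set when she is told that the total is $\nu$, so that $\mathcal C$ is one of $\mathcal C_0,\dots,\mathcal C_n$. The event $\{\mathcal C_\nu=C\}$ depends only on the signs outside $C$. On those coordinates the density of $\mathbb P_\mu$ with respect to $\mathbb P_0$ is at most $2^{|\mathcal H_1\setminus C|}\le2^{\mathrm{miss}(C)}$. Summing over $\nu$ and averaging over the seed gives (a).

For (b), conditioning on $\{\mathcal C_\nu=C\}$ does not change the law of the signs in $C$. By Hoeffding's lemma, the expectation with $\mathcal C_\nu$ in place of $\mathcal C$ is at most one. Sum over $\nu$. ∎

We use the Donsker–Varadhan inequality, $\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|Q)+\log\mathbb E_Qe^\varphi$, and its usual consequence.

**Lemma 2.** *Let $\varphi(C)$ be random variables with $\mathbb Ee^{\varphi(C)}\le1$ for every $C$. There is a variable $Z\ge0$ with $\mathbb EZ\le1$ such that $\sum_C\rho(C)\varphi(C)\le\mathrm{KL}(\rho\|Q)+Z$ for all $\rho$ simultaneously.*

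*Proof.* Take $Z=\log\{1+\sum_CQ(C)e^{\varphi(C)}\}$ and apply Jensen's inequality. ∎

## Appendix B. Proof of Theorem 1

FDR control was noted in Section 1.2. Below, $\lesssim$ hides constants that depend only on $r,\alpha,\alpha'$. By enlarging $\Lambda$, we may assume that $\varepsilon$ is so small that $\theta\le1/4$, $r\theta\le\eta/2$ and $k\ge4/\eta$. Note that $1/\varepsilon\le2k$.

Put
$$
G=k+\varepsilon^{-1}\,\mathbb E_\mu\mathrm{miss}(\mathcal C).
$$
The unconditional mean of $G$ is at most $2k$. It therefore suffices to show that Algorithm 1 misses $\lesssim xG$ non-nulls in expectation under $\mathbb P_\mu$.

Define $\ell(C)=k-\mu(C)$, so that $\mathrm{miss}(C)\le\ell(C)\le2\,\mathrm{miss}(C)$. Functions of sets are extended to laws by averaging, and we consider only laws with finite $\Gamma$. We will apply Lemma 2 a total of $4r+1$ times. Let $Z$ be the sum of the resulting variables, so that $\mathbb EZ/\varepsilon\lesssim k$.

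**Step 1: the analyst's law.** Let $W$ be the positive part of $\eta(S-\mu)(\mathcal C)-\eta^2|\mathcal C|/2$. By Lemma 1(b), $\mathbb EW\le\log(n+2)\le2\varepsilon k$. By (1), $S(\mathcal C)\ge\kappa|\mathcal C|$, and hence
$$
(\kappa-\eta/2)|\mathcal C|\le\mu(\mathcal C)+W/\eta .
$$
In particular $\mathbb E|\mathcal C|\lesssim k$. Together with Lemma 1(a), this gives
$$
\ell(\rho^*)\le2\varepsilon G,\qquad \Gamma(\rho^*)\lesssim G.\tag{3}
$$
Call $C$ *good* if $|C|\ge k/2$ and $\mu(C)\ge(\kappa-\eta)|C|$. If $\mathcal C$ is not good, then $\mathrm{miss}(\mathcal C)>k/2$ or $W>\eta^2k/4$. By Markov's inequality,
$$
\rho^*(\text{not good})\lesssim\varepsilon G/k.\tag{4}
$$

**Step 2: the error in batch $j$.** Write $w=w^{j-1}$ and $a_i=1+\delta_{j-1}-w_i$, and define
$$
D_{j-1}(C)=\sum_i\frac{w_i-\mathbf 1_C(i)}{a_i},\qquad V(C)=\sum_i\frac{(\mathbf 1_C(i)-w_i)^2}{a_i}.
$$
Since $0\le(1-w_i)/a_i\le1$, we have $0\le\sum_{i\notin C}w_i/a_i\le D_{j-1}(C)+|C|$. Therefore
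$$
D_{j-1}(C)\ge-|C|,\qquad V(C)\le2|C|+D_{j-1}(C).\tag{5}
$$

Let $\lambda=\varepsilon/(2\delta_j)$. By (2), $\lambda\le x/2\le q_{ij}$. Lemma 2 applies to the four functions
$$
\pm\lambda\langle\mathbf 1_C-w,\widehat S^j-S\rangle-\frac{2\lambda^2}{u_j}V(C),\qquad \pm\lambda(S-\mu)(C)-\frac{\lambda^2}{2}|C|.
$$
For the first pair, condition on $S$ and the earlier batches, and use $e^y\le1+y+y^2$ for $|y|\le1$. For the second pair, use Hoeffding's lemma.

We have $2\lambda/u_j=\delta_j$ and $\lambda/2\le\delta_j$. Put $c_j=k+\langle w,\widehat S^j-S\rangle$, which does not depend on $\rho$. Dividing by $\lambda$ and using (5), we obtain for all $\rho$
$$
\big|c_j-\langle w(\rho),\widehat S^j\rangle-\ell(\rho)\big|\le\delta_jD_{j-1}(\rho)+4\delta_j\{\Gamma(\rho)+Z/\varepsilon\}.\tag{6}
$$

**Step 3: induction over batches.** We claim that for $1\le j\le r$ the right side of (6) is at most
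$$
\ell(\rho)/2+4^j\delta_j\{\Gamma(\rho)+Z/\varepsilon\}.
$$
This holds for $j=1$ because $D_0\le0$. If it holds for $j$, the definition of $F_j$ gives, for all $\rho$ and $\rho'$,
$$
F_j(\rho)-F_j(\rho')\le2\ell(\rho)+3\cdot4^j\delta_j\{\Gamma(\rho)+Z/\varepsilon\}-\ell(\rho')/2-\delta_j\Gamma(\rho').\tag{7}
$$
Let $j<r$. Since $F_j$ is convex, optimality of $\rho_j$ along the segment towards $\rho$ gives $\delta_jD_j(\rho)\le F_j(\rho)-F_j(\rho_j)$. Hence
$$
\delta_jD_j(\rho)+\ell(\rho_j)/2\le2\ell(\rho)+3\cdot4^j\delta_j\{\Gamma(\rho)+Z/\varepsilon\}.\tag{8}
$$
Drop the term $\ell(\rho_j)/2$ and multiply by $\delta_{j+1}/\delta_j\le1/4$. Since $4+3\cdot4^j\le4^{j+1}$, the claim follows for $j+1$.

**Step 4: the cost of unmasking.** Take $\rho=\rho^*$ in (8). By (3) and (5), $\mathbb E\ell(\rho_j)\lesssim\delta_jG$ for $1\le j<r$. Also $\sum_{i\in\mathcal H_1}(1-w_i^j)\le\ell(\rho_j)$, and $q_{i1}=x$. Thus, for every $j\le r$,
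$$
\mathbb E|B_j\cap\mathcal H_1|\lesssim u_j\delta_{j-1}G=xG.\tag{9}
$$

**Step 5: atypical sets.** Generate the batches as $B_j=\{i:U_{ij}\le q_{ij}\}$ from independent uniforms $U_{ij}$. Then $\overline B=\{i:\min_jU_{ij}\le\theta\}$ contains every batch. Call $C$ *atypical* if $|C|\ge k/2$ and one of
$$
|(\widehat S^1-S)(C)|,\qquad |(S-\mu)(C)|,\qquad |C\cap\overline B|
$$
exceeds $\eta|C|$.

A fixed $C$ is atypical with probability at most $5e^{-\eta^2xk/8}$. For the first quantity, use $\mathbb Ee^{\pm s(\widehat S^1-S)(C)}\le e^{s^2|C|/x}$ with $s=\eta x/2$. For the other two, use Hoeffding's inequality.

Apply Lemma 2 to $(\eta^2xk/8)\mathbf 1\{C\text{ atypical}\}-\log6$. Since $\varepsilon/x\le x$, we get for all $\rho$
$$
\rho(\text{atypical})\lesssim\frac xk\{\Gamma(\rho)+Z/\varepsilon+k\}.\tag{10}
$$

**Step 6: the final set.** A good set that is not atypical belongs to $\mathcal V$. By (3), (4), (10) and Markov's inequality, the event $\mathcal E=\{\rho^*(\mathcal V)\ge1/2\}$ fails with probability $\lesssim xG/k$.

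On $\mathcal E$, the law $\rho^\circ=\rho^*(\cdot\mid\mathcal V)$ is at most $2\rho^*$ pointwise. By Lemma 1(a), it also satisfies (3) up to constants. Apply (7) with $j=r$, $\rho=\rho^\circ$ and $\rho'=\rho_r$. The left side is nonnegative, so on $\mathcal E$
$$
\ell(\rho_r)+x\Gamma(\rho_r)\lesssim x(G+Z/\varepsilon).\tag{11}
$$

Let $C\sim\rho_r$. By (10) and (11), except with probability $\lesssim xG/k$, the event $\mathcal E$ holds, $\ell(C)\le k/2$, and $C$ is not atypical. In that case $|C|\ge k/2$, and since $C\in\mathcal V$, the set $R$ of its masked members satisfies
$$
S(R)\ge(\kappa-5\eta)|C|\ge\kappa'|R|+2 .
$$
So $R$ passes at level $\alpha'$, and the longest passing prefix contains it. At most $\ell(C)+\sum_j|B_j\cap\mathcal H_1|$ non-nulls are then missed. In the exceptional case at most $k$ are missed. By (9) and (11), the expected number missed is $\lesssim xG$. ∎

## Appendix C. Proof of Theorem 2

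In this proof put $\eta=(\kappa-\kappa')/2$, $\bar\kappa=\kappa'+\eta$ and $L=4/(\eta^2p)$. Let $\mathrm{TD}$ denote the number of true discoveries, and let $k(\mu)$ be the size of the support of $\mu$. We will find a one-stage procedure such that, for all $\mu\in\{0,\pm1\}^n$,
$$
\mathbb E_\mu\mathrm{TD}\ \ge\ e^{-L}\Big\{\frac\eta2\,\mathbb E_\mu|\mathcal C|-\frac{k(\mu)}{\eta L}\Big\}-\Lambda_0\log(n+1),\tag{12}
$$
where $\Lambda_0$ depends only on $\eta$.

This suffices. Unconditionally $\mathbb E|\mathcal C|\ge pk$, so (12) gives power at least $e^{-L}\eta p/4-\Lambda_0\log(n+1)/k$. The theorem follows for large enough $\Lambda$.

There are finitely many $\mu$ and finitely many deterministic one-stage procedures. By the minimax theorem, it is enough to satisfy (12) on average under an arbitrary prior on $\mu$, with a procedure that may depend on the prior. Fix a prior. All expectations and entropies below include it.

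**Step 1: choosing the split.** Hold out each subject independently with probability $t$. Call the held-out set $I$ and its complement $B$. Write $H$ for entropy in nats, computed with the index sets held fixed, and let
$$
f(t)=\mathbb E\big[|I|\log2-H(S_I\mid S_B)\big].
$$
Conditioning further on $\mu$ shows that $0\le f(t)\le t\,\mathbb Ek(\mu)$. Since $H(S_I\mid S_B)=H(S)-H(S_B)$, differentiation gives
$$
f'(t)=\sum_i\mathbb E\big[\log2-H(S_i\mid S_{B\setminus\{i\}})\big].
$$

Let $\Psi(t)$ be the expected KL divergence of the conditional law of $S_I$ given $S_B$ from the product of its marginals. Then
$$
\Psi(t)=\mathbb E\Big[\sum_{i\in I}H(S_i\mid S_B)-H(S_I\mid S_B)\Big]=f(t)-tf'(t).
$$
Consequently
$$
\int_{e^{-L}}^1\frac{\Psi(t)}{t^2}\,dt=e^Lf(e^{-L})-f(1)\le\mathbb Ek(\mu).
$$
So some $t\in[e^{-L},1]$ has $\Psi(t)\le t\,\mathbb Ek(\mu)/L$. Use this $t$.

**Step 2: choosing the order.** Unmask $B$, let $m_i=\mathbb E[S_i\mid I,S_B]$, and order $R=\{i\in I:m_i>\bar\kappa\}$ first.

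Given $(I,S_B)$, apply the Donsker–Varadhan inequality with the product law of mean $m$ as reference. Lemma 1(b) gives
$$
\mathbb E\sum_{i\in\mathcal C\cap I}(S_i-m_i-\eta/2)\le\frac{\Psi(t)+\log(n+1)}{\eta}.
$$
The set $I$ is independent of $(S,\mathcal C)$, and $S(\mathcal C)\ge\kappa|\mathcal C|$. Therefore
$$
\mathbb E\big[S(R)-\bar\kappa|R|\big]=\mathbb E\sum_{i\in I}(m_i-\bar\kappa)_+\ge\mathbb E\sum_{i\in\mathcal C\cap I}(m_i-\bar\kappa)\ge\frac{t\eta}2\mathbb E|\mathcal C|-\frac{\Psi(t)+\log(n+1)}\eta .
$$

**Step 3: counting true discoveries.** If $S(R)\ge\kappa'|R|+2$, then $R$ passes and $\mathrm{TD}\ge\mu(R)$. Hence in all cases
$$
\mathrm{TD}\ge S(R)-\kappa'|R|-2-|(S-\mu)(R)|.
$$
Given $(\mu,I,S_B)$, the null signs in $R$ are independent and fair. Thus
$$
\mathbb E|(S-\mu)(R)|\le\mathbb E\sqrt{|R|}\le\eta\,\mathbb E|R|+1/(4\eta).
$$
Combining these bounds gives the prior average of (12) with $t$ in place of $e^{-L}$. If the average of the term in braces is positive, we may decrease $t$ to $e^{-L}$. Otherwise the averaged inequality is trivial. ∎

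## Appendix D. Proof of Theorem 3

A *responder* has $(Y^C,Y^T)=(0,1)$, and a null has $Y^C=Y^T$ equal to a fair coin. Take $X_i=i$ and $d_i=2Y_i-1$. Responders then have sign $+1$, and nulls have fair signs. Whatever the set of responders, the vector $Y$ is uniform and independent of $S$, so it acts only as a random seed.

### D.1 The construction

Fix $\varepsilon$ and let the integer $K$ tend to infinity. Put
$$
a=\frac{\alpha\kappa'}{128},\quad T=\Big\lceil\frac{32(r+1)(r+2)}{a\varepsilon}\Big\rceil,\quad N=KT,\quad b=16(r+2)K,\quad M=\Big\lfloor\frac{aN}{b}\Big\rfloor .
$$
Thus $T\asymp M\asymp1/\varepsilon$. We draw a population with three parts and $n\le2N$ subjects in total.

- **Sure responders.** There are $\lceil4aN/\alpha\rceil$ of them, at known positions.
- **Sites.** There are $K$ sites of $T$ subjects. Independently, each site is *empty* with probability $1-a$, and otherwise has a type drawn uniformly from $\{0,\dots,r\}$. An empty site has no responders. At a site of type $j$, subjects are responders independently with probability $\delta_j/2$.
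- **Blocks.** There are $M$ blocks of $b$ subjects. Let $J_1=1$, and let $J_2,\dots,J_{r+1}$ be distinct uniform indices in $\{2,\dots,M\}$. For $s\le r$, block $J_s$ encodes $J_{s+1}$. Block $J_{r+1}$ encodes which sites are empty and the types of the others. The remaining blocks are *decoys*, whose subjects are responders independently with probability $1/2$.

For large $K$, each message can be written as some $z\in\mathbb F_2^{b/16}$. To encode it, draw a fresh uniform $y\in\mathbb F_2^{b/16}$, and let the responders of the block be the support of
$$
v=v_0+G_1z+G_2y\in\mathbb F_2^b .
$$
We choose $(v_0,G_1,G_2)$ to have two properties.

**(P1)** For every $z$, any set of at most $b/200$ coordinates of $v$ is uniformly distributed.

**(P2)** Each of the $r+1$ messages can be decoded from the signs of its block with probability $1-o(1)$.

To see that this is possible, draw $(v_0,G_1,G_2)$ uniformly. Let $h$ be the binary entropy in bits, so that $h(1/200)<0.046$. The probability that some set of at most $b/200$ rows of $G_2$ is linearly dependent is at most $2^{bh(1/200)-b/16}\to0$. This gives (P1).

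For (P2), decode by finding a word $v$ that vanishes wherever the sign is negative. Words from distinct pairs $(z,y)$ are independent and uniform. A wrong word therefore fails this test at each coordinate independently with probability $1/8$. The error probability is at most $2^{b/8}(7/8)^b\to0$. Hence some fixed choice has both properties.

The family in the theorem consists of the draws that have at most $2aK$ nonempty sites and for which the conditional probability of any decoding error is at most $\varepsilon/2$. It has prior probability $1-o(1)$. For large $K$, its members satisfy
$$
aN\le k\le8aN/\alpha=\kappa'N/16 .
$$

### D.2 The procedure with $r+1$ stages

Unmask blocks $J_1,\dots,J_{r+1}$ in turn. Order first the sure responders, the decoys and the nonempty sites. If decoding succeeds, this set has at most $3aN$ negative signs and at least $4aN/\alpha$ positive ones, so it passes. At most $(r+1)b\le\varepsilon k/2$ responders are then missed. The power is therefore at least $1-\varepsilon$.

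### D.3 Procedures with $r$ stages

Fix the seed and $Y$, so that the procedure is deterministic. Let $\mathcal L$ consist of the first $\lfloor N/8\rfloor$ masked subjects in its final order, or all of them if there are fewer.

On the family, a prefix of length $s>N/8$ can pass only if its null signs sum to at least $\kappa's/2$. This has probability at most $e^{-\kappa'^2s/8}$, also after a revision of directions. So the reported set lies in $\mathcal L$ with probability $1-o(1)$.

It therefore suffices to show that, under the prior, the expected number of responders outside $\mathcal L$ is $\gtrsim xN$. Restricting the prior to the family changes this number by $o(N)$, and $k\le2N$.

Say that a block is *opened* once more than $b/200$ of its subjects have been unmasked. Let $E_s$ be the event that the first $s$ batches open one of $J_{s+1},\dots,J_{r+1}$. In particular $E_0=\emptyset$.

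**Case 1: $\mathbb P(E_r)>1/2$.** Let $M_0=\lfloor(M-r)/(4r^2)\rfloor$, and fix $1\le s\le r$. Consider the modified experiment in which blocks $J_s,\dots,J_{r+1}$ are decoys.

By (P1), each value of $J$ and of the transcript of the first $s-1$ stages for which $E_{s-1}$ fails has the same probability in both experiments. This transcript determines batch $s$. In the modified experiment, given the transcript and $J_1,\dots,J_s$, each later index is uniform on $M-s$ blocks. Hence
$$
\mathbb P\big(E_s\setminus E_{s-1},\ \text{the first $s$ batches open at most }M_0\text{ blocks}\big)\le\frac{rM_0}{M-r}\le\frac1{4r}.\tag{13}
$$
Summing over $s$ shows that more than $M_0$ blocks are opened with probability at least $1/4$. For small $\varepsilon$, the expected number of unmasked decoy subjects is thus at least $(M_0-r)b/800\gtrsim N$. Given $J$, whether a decoy subject is unmasked is independent of whether it is a responder. So $\gtrsim N$ responders lie outside $\mathcal L$ in expectation.

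**Case 2: $\mathbb P(E_r)\le1/2$.** Fix a site. For $0\le j\le r$, let $n_j$ be the number of its subjects in the first $j$ batches. Let $n_{r+1}$ be the number of its subjects outside $\mathcal L$. Put
$$
\sigma=\frac1{64(r+1)^2},\qquad\tau_0=0,\qquad\tau_j=\sigma/\delta_j^2\ \ (1\le j\le r),\qquad\tau_{r+1}=T/2 .
$$
For $0\le j\le r$, define
$$
\mathcal A_j=\{\text{the first $j$ batches do not open }J_{r+1},\ \ n_j\le\tau_j,\ \ n_{j+1}>\tau_{j+1}\}.
$$
These events cover $E_r^c\cap\{n_{r+1}>T/2\}$.

Write $\mathbb P^\emptyset$ and $\mathbb P^j$ for the laws given that the site is empty or has type $j$. Since $|\mathcal L|\le N/8$, at least $3K/4$ sites have $n_{r+1}>T/2$. So, on average over sites,
$$
\sum_{j=0}^r\mathbb P^\emptyset(\mathcal A_j)\ge\frac38-a\ge\frac14 .
$$

The event $\mathcal A_j$ is determined by $J$ and the first $j$ stages. By (P1), its probability given the types does not change if block $J_{r+1}$ is made a decoy. After that change, the type of the site affects only the site's own signs, which are i.i.d. in the order of unmasking. The event $\mathcal A_j$ depends on at most $\tau_j$ of them. The KL divergence of a fair sign from a sign of mean $\delta_j/2$ is at most $\delta_j^2$. Pinsker's inequality gives $\mathbb P^j(\mathcal A_j)\ge\mathbb P^\emptyset(\mathcal A_j)-\sqrt\sigma$. Thus, on average over sites,
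$$
\sum_{j=0}^r\mathbb P^j(\mathcal A_j)\ge\frac18 .
$$

Whether a subject lies in $\mathcal L$ is determined by the signs of the other subjects. Given the types, this event is independent of whether the subject is a responder. A site of type $j$ therefore has, in expectation,
$$
\frac{\delta_j}2\,\mathbb E^jn_{r+1}\ \ge\ \frac{\delta_j\tau_{j+1}}2\,\mathbb P^j(\mathcal A_j)
$$
responders outside $\mathcal L$. By (2), $\delta_j\tau_{j+1}\ge\sigma x/\varepsilon$ for all $0\le j\le r$. Summing over types and sites gives at least
$$
\frac{Ka\sigma x}{16(r+1)\varepsilon}\gtrsim xN
$$
responders outside $\mathcal L$ in expectation. ∎

## Appendix E. Proof of Theorem 4

**The construction.** Let $g=\lceil\log^2n\rceil$ and $\pi=2^{-\lceil(\log_2n)/2\rceil}$. We first draw a set $P\subseteq[n]$ and a *secret* that determines it.

- In (a), $P$ contains each subject independently with probability $\pi$. *Symbols* are elements of $\mathbb F_2^n$, and the secret is the indicator vector of $P$.
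- In (b), symbols are bits, and the secret is a uniform seed of $\lfloor n^{1/4}\rfloor$ bits. The set $P$ is formed as in (a), using the output of a pseudorandom generator in place of random bits. Under our assumption there are generators of any polynomial stretch whose output no polynomial-size circuit distinguishes from uniform [20].

Form $r+1$ *levels* out of disjoint groups of $g$ subjects. Level $r+1$ has one group for each symbol of the secret. For $s\le r$, level $s$ has one group for each symbol of a list of the positions in level $s+1$. Level 1 occupies fixed positions, and the other levels occupy uniformly random distinct positions. Together the levels contain at most $n^{1/4+o(1)}$ subjects.

Give all subjects independent uniform symbols $\zeta_i$, conditioned on each group summing to the symbol it represents. The populations use the responders and nulls of Appendix D.

- In (a), the responders are $P$. Add to both potential outcomes of subject $i$ a number in $[0,1/2)$ that encodes $\zeta_i$.
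- In (b), the members of $P$ are responders. A subject in a level but not in $P$ is a responder if $\zeta_i=0$, and has $(Y^C,Y^T)=(1,0)$ otherwise. All other subjects are null, and we represent their fair signs as $(-1)^{\zeta_i}$.

With probability tending to one, $n\pi/2\le|P|\le2n\pi$ and $P$ avoids the levels. For truly random $P$ this follows from Chebyshev's inequality and a union bound. It carries over to (b) because it can be tested efficiently. Let $\mathcal P_n$ consist of these populations.

On $\mathcal P_n$, reading the levels in $r+1$ batches recovers $P$, and in (b) this takes polynomial time. Ordering $P$ first, with $\widehat m\equiv1/2$, gives power $1-o(1)$.

**Procedures with $r$ stages.** Fix $\eta\in(0,1)$ and truncate the procedure as follows. If a batch would bring the number of unmasked subjects above $(1-\eta)n$, stop before unmasking it, and let $\mathcal L$ be the set of subjects outside this and the earlier batches. Otherwise let $\mathcal L$ be the first $\lfloor\eta n\rfloor$ subjects in the final order.

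In either case $|\mathcal L|\le\eta n$. Since $k=o(n)$, Hoeffding's inequality shows, as in Appendix D.3, that the set reported by the original procedure lies in $\mathcal L$ with probability $1-o(1)$.

Let $E_s$ be the event that the first $s$ batches of the truncated run contain a whole group from a level above $s$. The symbols of any proper subset of a group are independent and uniform. So we may repeat the argument for (13), removing the constraints on levels $s,\dots,r+1$. It gives
$$
\mathbb P(E_s\setminus E_{s-1})\le n\Big(\frac{(1-\eta)n}{n-o(n)}\Big)^g\to0 .
$$
Hence $\mathbb P(E_r)\to0$. Up to $o(1)$ in total variation, $(P,\mathcal L)$ therefore has the law that it has when the last level is unconstrained.

In that experiment the symbols are independent of the secret. If $P$ is truly random, then $\mathbb E|\mathcal L\cap P|\le\eta n\pi$, because the truncated run unmasks no member of $\mathcal L$. In (b), the experiment is a randomized polynomial-size circuit with input $P$. Replacing a truly random $P$ by the pseudorandom one thus changes $\mathbb E\min\{|\mathcal L\cap P|/(2n\pi),1\}$ by $o(1)$.

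On $\mathcal P_n$ we have $k\ge n\pi/2$ and $|P|\le2n\pi$, and only $o(k)$ non-nulls lie outside $P$. In both settings the average power over $\mathcal P_n$ is therefore at most $2\eta+o(1)$. Since $\eta$ is arbitrary, the worst-case power tends to zero. ∎
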